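\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}_N}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Inferring hidden couplings in a random kinetic Ising model: the optimal learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the reconstruction of a kinetic Ising network from a single trajectory in which only a fixed fraction $\lambda>0$ of the $N$ spins is recorded. The dynamics is parallel, has no external fields and starts from a random state. The couplings are independent centred Gaussians of variance $k^2/N$, with $N$ and $k$ known. For every $\lambda$ and every $k$, we prove that $T=\alpha N$ time steps determine all couplings, including those between hidden spins, up to relabelling and sign flips of the hidden spins. In the thermodynamic limit the Bayes optimal mean square error is of order $1/\alpha$, as it is for a fully observed network. For large $\alpha$, the hidden states of a new trajectory of fixed length can then be predicted almost as well as by an observer who knows the couplings and sees any smaller fraction of the spins. The results are information theoretic: our estimators are not computationally efficient.
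\end{abstract}

\section{Introduction}
Kinetic Ising models are a standard setting for asking whether the wiring of a neural network can be read off from its activity \cite{MS,RH}. When every spin is recorded, the problem is a logistic regression. For random asymmetric couplings, a replica calculation then gives an error proportional to $1/\alpha$ after $T=\alpha N$ steps, for large $\alpha$ \cite{BO15}. Real recordings cover only part of a network. Bachschmid-Romano and Opper \cite{BO14} computed how well the states of the unrecorded spins can be predicted if the couplings are given, with a view to algorithms that alternate between estimating states and couplings. This leaves the question of whether the recorded spins determine the couplings at all, and how long a recording is needed.

The available evidence is numerical. Dunn and Roudi \cite{DR} reconstructed a network with 10 hidden spins out of 100 from $10^6$ steps. They found that learning the couplings between hidden spins becomes unstable when the hidden part is large. Other approximate algorithms are given in \cite{TH}, in \cite{BHTR} for networks without such couplings, and in \cite{GS} for a related latent model. We know of no recovery guarantee for this model with an extensive number of hidden spins. There is also a reason for doubt. Two point correlations in random networks are those of a linear system driven by white noise \cite{MS,BO15,Clark}, and the observed correlations of that system are unchanged by any rotation of its hidden coordinates.

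In this paper we show that, for independent Gaussian couplings, hiding any fixed fraction of the spins costs only a constant factor in the length of the recording. The proof rests on a formula for the characteristic function of linear projections of the trajectory at fixed couplings. The formula is a product with one factor for each site and time, and it remains valid for projections which depend on the couplings. Each factor vanishes on a curved surface. From these surfaces we read off the response of the recorded spins to each hidden spin, and the responses determine the network.

Breaking a rotational ambiguity by non-Gaussianity, and using characteristic functions for this purpose, are ideas from independent component analysis \cite{KLR,EK}. For linear models, Geiger et al.\ \cite{Geiger} identify parts of an autoregression with hidden components in fixed dimension. Auddy and Yuan \cite{AY} show that a sample size linear in the dimension suffices for square mixtures of independent sources. In our problem the dynamics is nonlinear, the sources are dependent and outnumber the sensors, and the data are one trajectory whose length is comparable to $N$.

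\section{The model and Bayes optimal reconstruction}
The spins $x(t)\in\{\pm1\}^N$ start from a uniformly random $x(0)$ and evolve by
\begin{equation}\label{eq:model}
\mathbb P_J[x(t)\mid x(t-1)]=\prod_i\frac{e^{x_i(t)g_i(t)}}{2\cosh g_i(t)},\qquad g(t)=Jx(t-1).
\end{equation}
The $N^2$ entries of $J$ are independent $\mathcal N(0,k^2/N)$ variables. Let $P$ project on the first $n=\lceil\lambda N\rceil$ coordinates. We observe $s(t)=Px(t)$ for $0\le t\le T=\lfloor\alpha N\rfloor$.

Let $\cG_n$ be the group of signed permutation matrices which fix the first $n$ coordinates. For $\Pi\in\cG_n$, the couplings $J$ and $\Pi J\Pi^\top$ give the same law to the data. We therefore define the Bayes error of reconstruction by
\begin{equation}\label{eq:loss}
\cE_N(\alpha)=\inf_{\hat J}\ \E\min_{\Pi\in\cG_n}\frac1N\|\hat J-\Pi J\Pi^\top\|_F^2,
\end{equation}
where $\hat J$ is any function of the data, $N$ and $k$. The trivial estimator $\hat J=0$ has error $k^2$.

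\begin{theorem}\label{thm:main}
For every $k>0$ and $\lambda\in(0,1]$ there is $C(k,\lambda)<\infty$ such that, for all $\alpha>0$,
\[
\max\Big\{\frac{k^2}{e(1+k^2\alpha)},\ k^2\,4^{-\lambda\alpha}\Big\}\le\liminf_{N\to\infty}\cE_N(\alpha)\le\limsup_{N\to\infty}\cE_N(\alpha)\le\frac{C(k,\lambda)}{\alpha}.
\]
\end{theorem}

The lower bounds are elementary, and the main work is the upper bound. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_4$ for the entrywise $\ell^4$ norm and $\circ$ for the entrywise product. Constants $C,c>0$ may depend on $k,\lambda$ and change from line to line. With $g\sim\mathcal N(0,k^2)$, put
\[
\rho=\E\tanh'(g),\qquad r=\rho k=k^{-1}\E[g\tanh g]<1,\qquad \sigma^2=1-r^2,\qquad A=\rho J .
\]

A \emph{$(K,M)$-family} is a list of $N$ vectors $u^1,\dots,u^N$ of norm at most $K$, which form the columns of a matrix of operator norm at most $M$. We write $\av_b=N^{-1}\sum_b$. For any matrix $X$,
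\begin{equation}\label{eq:family}
\av_b|Xu^b|^2\le M^2\|X\|_F^2/N .
\end{equation}

A \emph{word} is a product $W=D_0J_1D_1\cdots J_mD_m$, where each letter $J_l$ is $J$ or $J^\top$ and the $D_l$ are diagonal. Its \emph{charge} is the number of letters $J$ minus the number of letters $J^\top$. Define a diagonal matrix $\overline W$ by $\overline W=D_0$ if $m=0$, and for $W=D_0J_1V$ by
\begin{equation}\label{eq:wick}
\overline W=k^2D_0\sum_{V=V_1J_1^\top V_2}\frac{\tr\overline{V_1}}{N}\,\overline{V_2},
\end{equation}
where the sum is over the occurrences of the letter $J_1^\top$ in $V$. By induction, $\overline W=0$ if the charge is not zero. The next lemma, proved in Appendix \ref{app:rm}, contains all that the upper bound needs to know about the couplings.

\begin{lemma}\label{lem:typ}
There are sets $\cJ$ with $\mathbb P(J\in\cJ)\to1$, integers $\ell,L$ and a number $\kappa>0$, such that the following hold uniformly for $J\in\cJ$.
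\begin{enumerate}
\item[(a)] $\|J\|\le3k$. Moreover $\|D_\ell J\cdots D_1J\|\le1/2$ if each $D_l$ is diagonal with entries in $[0,\rho+\kappa]$, at most $\kappa N$ of them below $\rho-\kappa$. In particular $\|A^j\|\le Ce^{-cj}$ for all $j$.
\item[(b)] $\|W-\overline W\|_4=o(N^{1/4})$, uniformly over all words of bounded length with bounded diagonals.
\item[(c)] $\max_{i,j}|(W-\overline W)_{ij}|=o(1)$ for each word whose diagonals are $I$ or $P$.
\item[(d)] $\sum_{j=0}^{L-1}|PA^jv|^2\ge c|v|^2$ for all $v\in\R^N$.
\end{enumerate}
\end{lemma}

We increase $L$ so that $2r^{2L}<1$. Note that the diagonals in (b) may depend on $J$. In Sections \ref{sec:fluct} and \ref{sec:proj} we fix $J\in\cJ$, and expectations refer to the dynamics only.

\section{Fluctuation analysis}\label{sec:fluct}
Fix a time horizon $B$ and any $x(0)\in[-1,1]^N$. A \emph{node} is a pair $p=(i,t)$. Let $\omega_p$, $1\le t\le B$, be independent standard Gaussians, with distribution function $\Phi$. The rule $x_p=\mathrm{sign}(\tanh g_p+1-2\Phi(\omega_p))$ generates \eqref{eq:model}. We compare it with the \emph{smoothed chain}
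\[
x_p=f(g_p,\omega_p),\qquad f(g,\omega)=\psi\big((\tanh g+1-2\Phi(\omega))/\delta\big),
\]
where $\psi$ is smooth, odd, nondecreasing and equal to the sign outside $[-1,1]$. Given the past, the two chains differ at $p$ with probability at most $\delta$ plus the absolute difference of their fields. By Hoeffding's inequality, their squared distance $Nd_t$ at time $t$ satisfies
\begin{equation}\label{eq:couple}
d_t\le4\big(3k\sqrt{d_{t-1}}+2\delta\big)\quad\text{except with probability }e^{-2\delta^2N}.
\end{equation}
Thus $d_1,\dots,d_B$ can be made arbitrarily small by the choice of $\delta$.

In the rest of this section $x$ is the smoothed chain. The symbols $O$ and $o$ refer to $N\to\infty$ at fixed $B,\delta,K,M$, and are uniform in $J$, in $x(0)$ and in the families.

We use three facts about smooth functions of a standard Gaussian vector. Let $\tilde\omega=\theta\omega+\sqrt{1-\theta^2}\,\omega'$, with $\omega'$ an independent copy of $\omega$. Then
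\begin{gather}
\Cov(F,G)=\int_0^1\E\langle\nabla F(\omega),\nabla G(\tilde\omega)\rangle\,d\theta,\label{eq:cov}\\
\E|F-\E F|^4\le C\,\E|\nabla F|^4,\label{eq:P4}\\
\big|\E e^{\ii(F-\E F)}-e^{-\Var F/2}\big|\le C\sup|\nabla F|\,\big(\E\|\nabla^2F\|^2\big)^{1/2}.\label{eq:second}
\end{gather}
The first two are classical. The third is a form of Chatterjee's second order Poincar\'e inequality \cite{Chat}. To obtain it, take $F$ centred and put $Q=\int_0^1\E_{\omega'}\langle\nabla F(\omega),\nabla F(\tilde\omega)\rangle d\theta$. By \eqref{eq:cov}, $\frac{d}{dy}\E e^{\ii yF}=-y\E[Qe^{\ii yF}]$ and $\E Q=\Var F$. The Poincar\'e inequality gives $\Var Q\le4\sup|\nabla F|^2\,\E\|\nabla^2F\|^2$.

Let $D_t$ and $H_t$ be the diagonal matrices with entries $\partial_gf$ and $\partial_\omega f$ at time $t$. Put $\rho_t=\E D_t$, whose entries lie in $[0,1]$, and $D_t^\circ=D_t-\rho_t$. With $m(t)=\E x(t)$ and $h(t)=\E g(t)$, define the \emph{residuals}
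\begin{equation}\label{eq:eta}
\eta(t)=x(t)-m(t)-\rho_t\big(g(t)-h(t)\big).
\end{equation}
For $s<t$ let $G_{ts}=JD_{t-1}J\cdots D_{s+1}J$, a word of charge $t-s$. Then
\begin{equation}\label{eq:jac}
\frac{\partial g(t)}{\partial\omega(s)}=G_{ts}H_s,\qquad
\frac{\partial\eta(t)}{\partial\omega(s)}=D^\circ_tG_{ts}H_s,\qquad
\frac{\partial\eta(t)}{\partial\omega(t)}=H_t .
\end{equation}
The vectors $x,g,\eta$ are $O(1)$-Lipschitz in $\omega$, so their covariance matrices have norm $O(1)$. Call a random diagonal matrix \emph{tame} if it is bounded and its diagonal is a smooth $O(1)$-Lipschitz map from the Gaussian variables to $\R^N$. The matrices $D_t$, $H_t$, their values at $\tilde\omega$, and products of these are tame.

\begin{lemma}\label{lem:dec}
Let $W$ be a word with tame diagonals and $m\ge1$ letters, with $D_0=I$. Suppose that its first $l$ letters have nonzero charge for every $1\le l<m$. Let $D^\circ$ be tame and centred. Then $\E[D^\circ W]$ is within Frobenius distance $o(\sqrt N)$ of a diagonal matrix, and of zero if $W$ has nonzero charge. Consequently the $NB\times NB$ matrices $\Cov(\eta,\eta)$ and $\Cov(\omega,\eta)$ are diagonal up to Frobenius norm $o(\sqrt N)$.
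\end{lemma}

\begin{proof}
Apply \eqref{eq:cov} to $\Cov(W_{ij},D^\circ_{ii})$. By the product rule, $\E[D^\circ W]$ is an average of terms $(X\circ R)Y$, one for each factorisation $W=XD_lY$ with $l\ge1$. Here $R_{ij}$ is the inner product of the gradients of $D^\circ_{ii}$ and $(D_l)_{jj}$. We have $\|R\|=O(1)$, hence $\|R\|_4=O(N^{1/4})$.

If $X$ has nonzero charge, Lemma \ref{lem:typ}(b) gives $\|X\circ R\|_F\le\|X\|_4\|R\|_4=o(\sqrt N)$. Otherwise $W$ has charge zero, $l=m$ and $Y=I$, and the same bound holds for the off-diagonal part. For the last assertion, insert \eqref{eq:jac} in \eqref{eq:cov}, placing the later time on the left. Each term is either on the diagonal or of the form just treated. Its charge is nonzero when the two times differ.
\end{proof}

Put $\Delta_t=k^2N^{-1}\tr\Cov(x(t-1))$.

\begin{lemma}\label{lem:field}
One can call all but $o(N)$ nodes \emph{regular}, so that the following holds. For regular $p=(i,t)$ we have $\E\max_{s,j}|(G_{ts})_{ij}|^4=o(1)$. For any fixed number of distinct regular nodes, the variables $g_p-h_p$ and $\omega_p$ are asymptotically independent centred Gaussians, with variances $\Delta_t$ and $1$.

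If $x'$ is a second copy of the chain which shares the noise up to a given time, then for all but $o(N)$ nodes the pair $(g_p,g'_p)$ is asymptotically Gaussian, with covariance $k^2N^{-1}\tr\Cov(x(t-1),x'(t-1))$.
\end{lemma}

\begin{proof}
The first claim follows from $\|G_{ts}\|_4^4=o(N)$. Let $z_p=(g_p,\omega_p)$ and $\Xi_p=(\nabla z_p)^\top\nabla^2f(z_p)\nabla z_p$. Since $z$ is $O(1)$-Lipschitz, the chain rule gives
\begin{equation}\label{eq:hess}
\nabla^2g_{i,t}=\sum_{s<t}\sum_j(G_{ts})_{ij}\,\Xi_{j,s},\qquad
\Big\|\sum_pc_p\Xi_p\Big\|\le O(1)\max_p|c_p| .
\end{equation}
Applied to linear combinations, \eqref{eq:second} now gives joint Gaussianity.

It remains to compute covariances. Those between $g$ and $\omega$ are entries of $\E[G_{ts}H_s]$ or zero. By \eqref{eq:cov} and \eqref{eq:jac}, $\Cov(g(t),g(t'))$ is a sum of averages of words of charge $t-t'$. For $t\ne t'$ its $\ell^4$ norm is therefore $o(N^{1/4})$. For $t=t'$ the words are $JVJ^\top$, where the $V$ are the words representing $\Cov(x(t-1))$. Every proper initial segment has positive charge, so only the last letter contributes to \eqref{eq:wick}. Hence $\|JVJ^\top-k^2N^{-1}(\tr V)I\|_4=o(N^{1/4})$. All but $o(N)$ rows of these error matrices have entries $o(1)$. For two copies the argument is the same, with the sum over $s$ restricted to the shared noise.
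\end{proof}

Let $\zeta_p\sim\mathcal N(0,\Delta_t)$ be independent of $\omega_p$. Let $\hat\eta_p$ be the residual of $f(h_p+\zeta_p,\omega_p)$ after least squares regression on $1$ and $\zeta_p$, and put
\[
\chi_p(a,\gamma)=e^{\Delta_t\gamma^2/2}\,\E e^{\ii(a\hat\eta_p+\gamma\zeta_p)} .
\]
By Gaussian integration by parts, the regression slope is the mean of $\partial_gf$. So for regular $p$, the pair $(\eta_p,g_p-h_p)$ has asymptotically the law and the moments of $(\hat\eta_p,\zeta_p)$. Since $\chi_p(0,\gamma)=1$ and $\E\hat\eta_p=\E\hat\eta_p\zeta_p=0$, we have for bounded arguments
\begin{equation}\label{eq:taylor}
\chi_p(a,\gamma)=1-\tfrac12a^2\Var\hat\eta_p+O\big(|a|(a^2+\gamma^2)\big).
\end{equation}

\begin{lemma}\label{lem:prod}
Let $(a^b)$ be a $(K,M)$-family, indexed by the nodes at a set of times where $\Delta_t\ge k^2/2$. Put $S_b=\sum_pa^b_p\eta_p$ and $\hat\gamma^b_p=\Cov(S_b,g_p)/\Delta_t$. Then
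\[
\av_b\Big|\E e^{\ii S_b}-\prod_p\chi_p(a^b_p,\hat\gamma_p^b)\Big|=o(1).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:hess},
\[
\nabla^2S_b=\sum_p(a^b_p+\beta^b_p)\,\Xi_p,\qquad \beta^b_s=\sum_{t>s}G_{ts}^\top D_t^\circ a^b_t .
\]
We first show that $\sum_{b,p}\E(\beta^b_p)^4=o(N)$. Let $\mathbf a_t$ be the matrix with columns $a^b_t$, and consider $\mathbf a_t^\top D_t^\circ G_{ts}$. Its mean has bounded entries and, by Lemma \ref{lem:dec}, Frobenius norm $o(\sqrt N)$. The squared gradient of its entry $(b,j)$ is at most $O(1)\sum((X\circ X)(Y\circ Y))_{bj}$, summed over the factorisations $XDY$ at a random diagonal $D$. Each $Y$ is a word of positive charge, so
\[
\|(X\circ X)(Y\circ Y)\|_F^2\le\|X\|^4\|Y\|_4^4=o(N).
\]
The claim follows from \eqref{eq:P4}.

Together with \eqref{eq:family} and Lemma \ref{lem:dec}, this shows that all but $o(N)$ indices $b$ have three properties:
\begin{enumerate}
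\item[(i)] $\E\max_p|\beta_p^b|^4=o(1)$;
\item[(ii)] the restriction of $a^b$ to the irregular nodes has norm $o(1)$;
\item[(iii)] the off-diagonal parts of $\Cov(\eta,\eta)$ and $\Cov(\omega,\eta)$ map $a^b$ to vectors of norm $o(1)$.
\end{enumerate}
As $|\hat\gamma^b|=O(1)$, all the products are bounded. It suffices to prove the formula along a subsequence of any sequence of such indices, and we drop $b$.

Order the nodes $p_1,p_2,\dots$ by decreasing $|a_p|$, and pass to a subsequence on which each $a_{p_j}$ has a limit $a^*_j$. By (ii), $p_j$ is eventually regular if $a_j^*\ne0$. Let $\cL=\{p_j:j\le j_N,\ a^*_j\neq0\}$, where $j_N\to\infty$ sufficiently slowly, and put $S'=\sum_{p\notin\cL}a_p\eta_p$. Then $\max_{p\notin\cL}|a_p|\to0$. Removing $\cL$ changes $\beta$ by a combination of regular rows of the $G_{ts}$, so $\E\|\nabla^2S'\|^2\to0$. By (iii) and Lemma \ref{lem:field}, for each fixed $p=p_j\in\cL$,
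\begin{gather*}
\Var S'=\sum_{p'\notin\cL}a_{p'}^2\Var\hat\eta_{p'}+o(1),\\
\Cov(S',\omega_p)=o(1),\qquad \Cov(S',g_p)=\Delta_t\hat\gamma_p+o(1).
\end{gather*}

Fix $j_0$ and let $\cL_0=\{p_j\in\cL:j\le j_0\}$. By \eqref{eq:second}, $S'$ and the $z_p$, $p\in\cL_0$, are asymptotically jointly Gaussian. In the Gaussian law, $S'$ is $\sum_{\cL_0}\hat\gamma_p\zeta_p$ plus an independent variable of variance $\Var S'-\sum_{\cL_0}\Delta_t\hat\gamma_p^2$. Hence
\[
\E\exp\Big(\ii S'+\ii\sum_{\cL_0}a_p\eta_p\Big)=e^{-\Var S'/2}\prod_{\cL_0}\chi_p(a_p,\hat\gamma_p)+o(1).
\]
By \eqref{eq:taylor}, $e^{-\Var S'/2}=\prod_{p\notin\cL}\chi_p(a_p,\hat\gamma_p)+o(1)$. The nodes of $\cL\setminus\cL_0$ contribute a variable of variance $O(\sum_{j>j_0}(a_j^*)^2)+o(1)$ to $S$. By \eqref{eq:taylor}, the product of their factors also tends to $1$ as $N\to\infty$ and then $j_0\to\infty$.
\end{proof}

\section{Distribution of projections of the trajectory}\label{sec:proj}
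We return to the Ising chain. Since $T$ grows with $N$, we must know that the chain does not reach a state in which it acquires lasting magnetizations. Let $q_t(x)=|\E_xx(t)|^2/N$, where $\E_x$ refers to the chain started at $x$. The following lemma is proved in Appendix \ref{app:para}.

\begin{lemma}\label{lem:para}
There are a constant $B_1$ and sets $\cP=\cP(J)\subset[-1,1]^N$ with the following properties, uniformly in $J\in\cJ$. For each fixed $t$, $\sup_{x\in\cP}q_t(x)\le Ce^{-ct}+o(1)$. With probability $1-o(1)$, the chain with uniform initial state lies in $\cP$ at all times $B_1\le t\le T$.
\end{lemma}

Let $g\sim\mathcal N(0,k^2)$, let $x=\pm1$ have conditional mean $\tanh g$, and put
\[
\chi(a,\gamma)=e^{k^2\gamma^2/2}\,\E e^{\ii[a(x-\rho g)+\gamma g]}.
\]
This function is real, even and smooth, and $\chi(0,\gamma)=1$. For a finitely supported sequence $u=(u_t)_{t\in\mathbb Z}$ in $\R^N$, write $\langle u,x\rangle=\sum_t\langle u_t,x(t)\rangle$ and define
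\begin{equation}\label{eq:psi}
\begin{gathered}
a_t=\sum_{j\ge0}(A^\top)^ju_{t+j},\qquad
\gamma_t=\frac{\sigma^2}{k^2}\sum_{j\ge0}JA^ja_{t-1-j},\\
\Psi_J(u)=\prod_{t\in\mathbb Z}\prod_{i=1}^N\chi(a_{i,t},\gamma_{i,t}).
\end{gathered}
\end{equation}
Lemma \ref{lem:typ}(a) gives $|a_t|+|\gamma_t|\le C\sum_se^{-c|t-s|}|u_s|$, so $u\mapsto(a,\gamma)$ is bounded on $\ell^2$. Each factor is $1+O(a^2+\gamma^2)$. For bounded $u$, all partial products are therefore bounded, and two such products differ by at most a constant times the sum of the absolute differences of their factors.

In particular, let $u$ be supported on $L+1$ consecutive times, and let $u'$ be its shift by $j\ge0$ steps. Splitting the product midway between the two supports gives
\begin{equation}\label{eq:cluster}
|\Psi_J(u\pm u')-\Psi_J(u)^2|\le C_Ke^{-cj}\qquad(|u|\le K).
\end{equation}

\begin{proposition}\label{prop:cf}
There is $c_0\in(0,1)$ such that, for all fixed $B$, $K$ and $M\ge1$,
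\[
\av_b\big|\E_xe^{\ii\langle u^b,x\rangle}-\Psi_J(u^b)\big|\le C_KM^2e^{-c_0B}+o(1).
\]
This holds uniformly over $J\in\cJ$, initial states in $\cP$, and $(K,M)$-families supported on the times $[B-c_0B,B]$.
\end{proposition}

\begin{proof}
In this proof $C$ may depend on $K$, but not on $B,\delta,M$. We may assume that $B$ is large. By Lemma \ref{lem:para}, $\sqrt{q_t}\le\epsilon:=e^{-c_2B}$ for $B/2\le t\le B$ and large $N$, with a constant $c_2>0$. Choose $\delta\le\epsilon$ so small that $\E d_t\le\epsilon^2$ for $t\le B$ in \eqref{eq:couple}. By \eqref{eq:family}, passing to the smoothed chain costs at most $MB\epsilon$. Put $R=\lfloor c_1B\rfloor$ and $t_0=B-R$, where $c_1\le1/2$ is chosen below and $c_0\le c_1/4$.

For $t_0<t\le B$ we have $|m(t)|+|h(t)|\le C\epsilon\sqrt N$ and $|\Delta_t-k^2|\le C\epsilon$. Put $\epsilon_p=\min(1,|h_p|+\epsilon)$. Given a standard Gaussian $z$, the variable $f(h_p+\sqrt{\Delta_t}z,\omega)$ differs from the Ising spin in the field $kz$ with probability at most $C\epsilon_p(1+|z|)$. So the regression slope and $\Var\hat\eta_p$ are within $C\epsilon_p$ of $\rho$ and $\sigma^2$. For the same reason, the second derivatives of $\chi_p-\chi$ are at most $C\epsilon_p$ on bounded sets. Let $\Sigma_t=\mathrm{diag}(\Var\eta_{i,t})$. Using Lemma \ref{lem:field}, we obtain
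\begin{gather}
\|\rho_t-\rho I\|_F+\|\Sigma_t-\sigma^2I\|_F\le(C\epsilon+o(1))\sqrt N,\label{eq:close1}\\
|\chi_p(a,\gamma)-\chi(a,\gamma)|\le C\epsilon_p(a^2+\gamma^2).\label{eq:close2}
\end{gather}

The recursion $a_t=u_t+A^\top a_{t+1}$ gives
\[
\langle u,x\rangle=\sum_{t_0<t\le B}\langle a_t,x(t)-\rho g(t)\rangle+\langle a_{t_0},x(t_0)\rangle .
\]
The vector $x(t)-\rho g(t)-\eta(t)$ equals $m(t)-\rho h(t)+(\rho_t-\rho)(g(t)-h(t))$. Its mean square is at most $C\epsilon^2N+o(N)$. With $S_b=\sum_{t>t_0}\langle a^b_t,\eta(t)\rangle$, inequality \eqref{eq:family} yields
\[
\av_b\E|\langle u^b,x\rangle-S_b|\le CM(B\epsilon+e^{-cR})+o(1).
\]

We apply Lemma \ref{lem:prod} to $S_b$. Iterating \eqref{eq:eta} gives $g(t)-h(t)=\sum_{s<t}J\rho_{t-1}J\cdots\rho_{s+1}J\eta(s)$. By Lemma \ref{lem:dec},
\[
\hat\gamma^b_t=\Delta_t^{-1}\sum_{t_0<s<t}J\rho_{t-1}J\cdots\rho_{s+1}J\,\Sigma_sa^b_s,
\]
up to an error whose norm has average $o(1)$. Comparing with \eqref{eq:psi} and using \eqref{eq:close1}, we find on the times $t_0<t\le B$
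\[
\av_b|\hat\gamma^b-\gamma^b|\le CM(C_1^R\epsilon+e^{-cR})+o(1),
\]
where $C_1$ depends only on $k$. Choose $c_1$ so that $C_1^R\epsilon\le\sqrt\epsilon$.

The same bound controls the fraction of indices with $|\hat\gamma^b-\gamma^b|>1$, which we discard. For the others, $|\partial_\gamma\chi_p|\le C|a|$ shows that replacing $\hat\gamma^b$ by $\gamma^b$ changes the product by at most $C|\hat\gamma^b-\gamma^b|$. By \eqref{eq:close2}, replacing $\chi_p$ by $\chi$ then costs $C\sum_p\epsilon_p((a_p^b)^2+(\gamma^b_p)^2)$. The average of this over $b$ is at most $CM^2N^{-1}\sum_p\epsilon_p\le CM^2B\epsilon$. Finally, the factors of $\Psi_J$ with $t\le t_0$ have product $1+O(e^{-cR})$, and those with $t>B$ equal $1$.
\end{proof}

We now estimate $\Psi_J$ from the data. Let $d=n(L+1)$ and $\vec s(t)=(s(t),\dots,s(t+L))\in\{\pm1\}^d$. We regard $u\in\R^d$ as a sequence supported on the observed sites and the times $0,\dots,L$. For large $\alpha$, put $B=\lceil4c_0^{-1}\log\alpha\rceil$ and divide the times after $B_1$ into blocks of length $B$. In each complete block, keep the windows $[t,t+L]$ that lie in its last $c_0B$ steps. At least $cT$ windows are kept. Let $\hat\Psi(u)$ be the average of $\cos\langle u,\vec s(t)\rangle$ over these windows.

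\begin{proposition}\label{prop:emp}
Fix $K$, and let $\alpha$ be large enough. With probability $1-o(1)$, uniformly in $J\in\cJ$, every $(K,\alpha)$-family in $\R^d$ satisfies
\[
\av_b|\hat\Psi(u^b)-\Psi_J(u^b)|^2\le C_K/\alpha .
\]
\end{proposition}

\begin{proof}
We obtain uniformity in $u$ by the PAC-Bayesian method with Gaussian perturbations \cite{CG}. Let $Y_l(u)$ be the sum of the cosines in block $l$, minus its conditional mean given the past of the full chain at the start of the block. Let $V_l(u)$ be its conditional variance. Put $\theta=\pm\alpha^{-1/2}$, so that $|\theta Y_l|\le2B/\sqrt\alpha\le1$. Then
\[
\E\exp\sum_l\big(\theta Y_l(u)-\theta^2V_l(u)\big)\le1 .
\]
With probability at least $1-2e^{-N}$, the integral of this exponential over $u\sim\mathcal N(0,I_d/N)$ is at most $e^N$ for both signs. The relative entropy of $\mathcal N(u,I_d/N)$ with respect to that law is $N|u|^2/2$. With $z\sim\mathcal N(0,I_d/N)$, the Gibbs variational inequality gives, for all $u$,
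\[
\E_z\sum_l\big(\theta Y_l(u+z)-\theta^2V_l(u+z)\big)\le N(1+|u|^2/2).
\]
Because $|\vec s(t)|^2=d$, we have exactly $\E_zY_l(u+z)=e^{-d/2N}Y_l(u)$. Let $\bar V(u)$ be the average of $\E_zV_l(u+z)$ over the blocks. For $|u|\le K$ we get
\begin{equation}\label{eq:pac}
\frac1T\Big|\sum_lY_l(u)\Big|\le\frac{C_K}{\sqrt\alpha}\Big(1+\frac{\bar V(u)}B\Big).
\end{equation}

By Lemma \ref{lem:para}, we may assume that every block starts in $\cP$. For independent copies $z^b$ of $z$, the vectors $u^b+z^b$ form a $(K+C,\alpha+C)$-family with probability $1-o(1)$. Expand $V_l$ as a sum over pairs of windows, and write each product of cosines as a sum of two cosines. Proposition \ref{prop:cf} and \eqref{eq:cluster} give $\bar V(u^b)\le C_KB+r_b$, where
\[
0\le r_b\le B^2,\qquad \av_br_b\le C_KB^2\alpha^2e^{-c_0B}+o(1)\le C_KB^2\alpha^{-2}+o(1).
\]
Hence $\av_br_b^2\le1$, and the mean square of \eqref{eq:pac} over the family is at most $C_K/\alpha$. By Proposition \ref{prop:cf} again, the average of the conditional means differs from $\Psi_J(u^b)$ by a bounded quantity whose absolute value has average at most $C_K\alpha^{-2}+o(1)$.
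\end{proof}

\section{Reconstruction of the couplings}\label{sec:rec}
We next show that $\Psi_J$, restricted to the observed sites, determines $J$ in a Lipschitz way. With $y=\gamma-\rho a$, averaging over the spin gives
\begin{gather*}
\chi(a,\gamma)=e^{k^2(\gamma^2-y^2)/2}Z(a,y),\qquad Z(a,y)=\cos a-\tau(y)\sin a,\\
\tau(y)=e^{k^2y^2/2}\,\E[\tanh g\,\sin(yg)].
\end{gather*}
Let $\varphi=\operatorname{arccot}\tau\in(0,\pi)$. The zeros of $Z$ are the curve $\xi(y)=(\varphi(y),y)$ and its translates by multiples of $(\pi,0)$. Appendix \ref{app:curve} shows that this curve is rigid in the following sense.

\begin{lemma}\label{lem:curve}
Let $\mathcal I$ be a compact interval of positive length.
\begin{enumerate}
\item[(a)] If $\Theta:\R^2\to\R^2$ is linear and $Z(\Theta\xi(y))=0$ on $\mathcal I$, then $\Theta=\pm I$.
\item[(b)] If $\Theta$ is close enough to $I$ and $e\in\R^2$ is small enough, then
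\[
\|\Theta-I\|+|e|\le C_{\mathcal I}\max_{y\in\mathcal I}|Z(\Theta\xi(y)+e)|.
\]
\end{enumerate}
\end{lemma}

For $u\in\R^d$, write $a_p=\langle u,v_p\rangle$ and $\gamma_p-\rho a_p=\langle u,w_p\rangle$. The matrices with columns $v_p$ and $w_p$ have bounded norm. We abbreviate the node $(b,0)$ to $b$. With $\Gamma=\sigma^2\sum_{l\ge0}A^l(A^\top)^l$, the components at time $j\in\{0,\dots,L\}$ are
\[
v_{i,t}(j)=1_{j\ge t}\,PA^{j-t}e_i,\qquad w_b(j)=k^{-2}PA^{j+1}\Gamma J^\top e_b-\rho v_b(j).
\]
Thus $v_b$ is the response of the observed spins to spin $b$ in the linear system with matrix $A$. Lemma \ref{lem:typ}(a,c) gives two facts about these vectors, uniformly in the nodes.

First, split $v_{i,t}$ into the term $j=t$ and the remainder $v^\circ_{i,t}$. We call the first term the \emph{spike}. It is a unit coordinate vector if $i\le n$ and $0\le t\le L$, and zero otherwise. All entries of $v^\circ_p$ are $o(1)$, and for distinct nodes $\langle v_p^\circ,v^\circ_{p'}\rangle=o(1)$. Moreover
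\[
|v^\circ_{i,t}|^2=\Lambda_t+o(1),\qquad \Lambda_t=\lambda\sum_{j=\max(0,t+1)}^Lr^{2(j-t)} .
\]
Since $2r^{2L}<1$, we have $\sup_{t\ne0,-1}\Lambda_t<\Lambda_0<\Lambda_{-1}<2\Lambda_0$.

Second, the Gram matrix of $(v_b,w_b)$ is bounded below. To see this, test against the vector $z=PJ(JJ^\top-k^2)e_b$ placed at time $1$:
\begin{align*}
\langle z,v_b\rangle&=\rho\big((JJ^\top-k^2)J^\top PJ\big)_{bb},\\
\langle z,w_b+\rho v_b\rangle&=\rho^2k^{-2}\big((JJ^\top-k^2)J^\top PJ^2\Gamma J^\top\big)_{bb}.
\end{align*}
In \eqref{eq:wick}, the term that pairs the first two letters cancels the subtraction of $k^2$. Nothing remains in the first line, which is therefore $o(1)$. In the second line, all remaining terms are nonnegative. Pairing the first letter with the last in the term $\sigma^2I$ of $\Gamma$ contributes $\rho^2\sigma^2\lambda k^4+o(1)$.

Let $u_b(y)$ be the vector in the plane $\mathrm{span}(v_b,w_b)$ whose inner products with $v_b$ and $w_b$ are $\xi(y)$. Fix a constant $K\ge1+|u_b(y)|$, valid for all $b$, all $y\in[0,1]$ and all large $N$. The factor of node $b$ in \eqref{eq:psi} shows that
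\begin{equation}\label{eq:zero}
\Psi_J(u_b(y)+z)=0\qquad\text{for all }z\perp v_b,w_b .
\end{equation}

Now let $J'\in\cJ$ be a second matrix, with vectors $v'_p,w'_p$. For any two distinct nodes and large $N$,
\begin{equation}\label{eq:bessel}
\langle v'_p,v_b\rangle^2+\langle v'_{p'},v_b\rangle^2\le(2-c)|v_b|^4 .
\end{equation}
This is Bessel's inequality for two almost orthogonal vectors. For hidden $b$, the spikes contribute $o(1)$ and we use $\Lambda_{-1}<2\Lambda_0$. For observed $b$ we use $|v'_p|^2\le1+\Lambda_0+o(1)=|v_b|^2+o(1)$.

Let $v_b^*$ be a vector among the $\pm v'_p$ with the largest inner product with $v_b$, provided that this product is at least $|v_b|^2/2$. Otherwise let $v_b^*=0$. Each node is chosen by a bounded number of $b$, so $(v_b^*)$ is a $(C,C)$-family. For $\epsilon>0$ put
\begin{gather*}
\mathcal U_b=\{u=\theta_1v_b+\theta_2w_b+\theta_3v_b^*:\ |u|\le K,\ |\theta_l|\le1/\epsilon\},\\
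\delta_b=\max_{u\in\mathcal U_b}|\Psi_J(u)-\Psi_{J'}(u)| .
\end{gather*}

\begin{lemma}\label{lem:match}
There are $C$ and $N_0$ such that $|v_b-v_b^*|\le C(\delta_b+\epsilon)$ for all $N\ge N_0$, all $J,J'\in\cJ$, all $b$ and all $\epsilon>0$.
\end{lemma}

\begin{proof}
Otherwise there is a sequence with $N\to\infty$ and $|v_b-v_b^*|/(\delta_b+\epsilon)\to\infty$. Then $\delta_b\to0$ and $\epsilon\to0$, and eventually $u_b(y)\in\mathcal U_b$ for $y\in[0,1]$.

Let $\Theta_p$ be the linear map which sends $(\langle u,v_b\rangle,\langle u,w_b\rangle)$ to $(\langle u,v'_p\rangle,\langle u,w'_p\rangle)$ for $u$ in the plane. Then $\sum_p\|\Theta_p\|^2\le C$. Let $\cL$ be the set of nodes for which $\|\Theta_p\|$ exceeds a small constant; its size is bounded. For $u=u_b(y)+z$ with $|z|$ below a small constant, the factors of $\Psi_{J'}(u)$ outside $\cL$ have small arguments with bounded sum of squares. Their product is bounded away from zero. If also $z\perp v_b,w_b$ and $u\in\mathcal U_b$, then \eqref{eq:zero} gives
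\begin{equation}\label{eq:factors}
\prod_{p\in\cL}\big|Z\big(\Theta_p\xi(y)+(\langle z,v'_p\rangle,\langle z,w'_p\rangle)\big)\big|\le C\delta_b .
\end{equation}

Pass to a subsequence on which $|\cL|$ is constant and the $\Theta_p$, $p\in\cL$, converge. Take $z=0$. In the limit, a finite product of analytic functions vanishes on $[0,1]$, so one factor vanishes identically. By Lemma \ref{lem:curve}(a), the corresponding node $p$ has $\Theta_p\to\pm I$, and hence $\pm\langle v'_p,v_b\rangle=|v_b|^2+o(1)$. By \eqref{eq:bessel} there is only one such node, and $v^*_b=\pm v'_p$.

The other factors in \eqref{eq:factors} are therefore bounded away from zero on some interval $\mathcal I\subset[0,1]$, for all $|z|\le z_0$ with a fixed small $z_0>0$. Since $Z$ is even, Lemma \ref{lem:curve}(b) gives, along the subsequence,
\[
\|\pm\Theta_p-I\|+|\langle z,v_b^*\rangle|=O(\delta_b)
\]
for each such $z$ that is admissible in \eqref{eq:factors} for all $y\in\mathcal I$.

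The choice $z=0$ shows that the component of $v_b^*-v_b$ in the plane is $O(\delta_b)$. Its orthogonal component $v^\perp$ must then satisfy $|v^\perp|/(\delta_b+\epsilon)\to\infty$. The vector $z=z_0v^\perp/|v^\perp|$ is a combination of $v_b,w_b,v^*_b$ with coefficients $o(1/\epsilon)$, so it is admissible. It gives $z_0|v^\perp|=O(\delta_b)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Upper bound.} Since $\cE_N\le k^2$, we may assume that $\alpha$ is large. Let the estimator $\hat J$ minimise, to within $1/\alpha$, the quantity
\[
\sup_{(K,\alpha)\text{-families}}\av_b|\hat\Psi(u^b)-\Psi_{J'}(u^b)|^2\qquad\text{over }J'\in\cJ .
\]
With probability $1-o(1)$, the true $J$ lies in $\cJ$ and has value at most $C/\alpha$, by Proposition \ref{prop:emp}. Then $J'=\hat J$ satisfies $\av_b|\Psi_J(u^b)-\Psi_{J'}(u^b)|^2\le C/\alpha$ for all $(K,\alpha)$-families.

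Take $\epsilon=\alpha^{-1/2}$. Any choice of one vector from each $\mathcal U_b$ has operator norm at most $C\sqrt\alpha\le\alpha$. So $\av_b\delta_b^2\le C/\alpha$, and Lemma \ref{lem:match} gives
\[
\av_b|v_b-v_b^*|^2\le C/\alpha .
\]
For all but $CN/\alpha$ sites $b$, the distance $|v_b-v_b^*|$ is below a fixed small constant. For such $b$, compare spikes and norms. If $b$ is observed, we find $v_b^*=v'_b$. If $b$ is hidden, we find $v_b^*=\pm v'_{\pi(b),0}$ with $\pi(b)$ hidden. The map $\pi$ is injective because the $v_b$ are almost orthogonal. Extend it, with its signs, to some $\Pi\in\cG_n$.

Let $O$ and $O'$ be the matrices with columns $v_b$ and $v'_b$. Then $\|O-O'\Pi\|_F^2\le CN/\alpha$. The matrix $O$ consists of the blocks $PA^j$, $0\le j\le L$. Let $O_-$ and $O_+$ consist of its first and last $L$ blocks, so that $O_+=O_-A$, and likewise for $O'$. Then
\[
O_-(A-\Pi^\top A'\Pi)=(O_+-O'_+\Pi)+(O'_-\Pi-O_-)\Pi^\top A'\Pi .
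\]
Lemma \ref{lem:typ}(d) now gives $\|\hat J-\Pi J\Pi^\top\|_F^2\le CN/\alpha$. The exceptional event contributes $o(1)$ to \eqref{eq:loss}, since $\|\hat J\|\le3k$.

\emph{Lower bounds.} An estimator together with a minimising $\Pi$ gives an estimate of $J$ itself, and $\Pi$ has entropy at most $N\log(2N)$. The Gaussian rate distortion bound \cite{CT} therefore bounds the mutual information between couplings and data:
\[
I(J;s)+N\log(2N)\ge\tfrac12N^2\log(k^2/\cE_N).
\]
Inserting $I(J;s)\le n(T+1)\log2$ gives the second lower bound. For the first, let $J'$ be $J$ plus independent Gaussian noise of variance $1/(\alpha N)$ per entry. The relative entropy between spins in fields $g$ and $g'$ is at most $(g-g')^2/2$. Hence
\[
I(J;s)\le I(J;J')+\E\,\KL(\mathbb P_J\|\mathbb P_{J'})\le\tfrac12N^2\log(1+k^2\alpha)+\tfrac12N^2. \qedhere
\]
\end{proof}

\section{A comment on hidden states}
The analysis in \cite{BO14} assumes that the couplings are known. We now show that this assumption can be replaced by a partial recording of length $O(N)$, at an arbitrarily small cost in the observed fraction.

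Fix $t_0\le T_0$. Let $x(0),\dots,x(T_0)$ be a new trajectory of the same network with uniform initial state. Let $\varepsilon_N(\lambda)$ be the Bayes error studied in \cite{BO14}: the least probability of mispredicting a hidden spin at time $t_0$, given $J$ and the first $\lceil\lambda N\rceil$ spins of this trajectory. A learner who does not know $J$ has to name the hidden spins by their labels in $\hat J$. We therefore score predictions using the matrix $\Pi$ which aligns $J$ with $\hat J$ in \eqref{eq:loss}. The resulting error is at least $\varepsilon_N(\lambda)$.

\begin{theorem}\label{thm:states}
Let $k>0$, $0<\lambda_0<\lambda<1$ and $t_0\le T_0$ be fixed, and let $\hat J$ be the estimator of Section \ref{sec:rec}. There is a randomised predictor $\hat x$, computed from the recording of length $\lfloor\alpha N\rfloor$ and the observed part of the new trajectory, such that
\[
\limsup_{\alpha\to\infty}\ \limsup_{N\to\infty}\Big[\frac1{N-n}\sum_{i>n}\mathbb P\big(\hat x_i\ne(\Pi x(t_0))_i\big)-\varepsilon_N(\lambda_0)\Big]\le0 .
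\]
\end{theorem}

\begin{proof}
Write $o_\alpha(1)$ for terms that vanish in this double limit. Compute a second estimator $\hat J_0$ from the first $n_0=\lceil\lambda_0N\rceil$ spins only. Choose $\Pi_0\in\cG_{n_0}$ uniformly among the minimisers in \eqref{eq:loss} for $\hat J_0$, and put $J_0=\Pi_0J\Pi_0^\top$ and $x^0=\Pi_0x$. The model is invariant under $\cG_{n_0}$, so $\Pi_0$ is uniform and independent of $(\hat J_0,J_0,x^0)$. In particular, the labels that $\Pi_0$ gives to the sites $n_0+1,\dots,n$ form an independent uniform subset $V$ of $\{n_0+1,\dots,N\}$.

\emph{A short list of predictions.} On the new trajectory,
\[
\E\,\KL(\mathbb P_{J_0}\|\mathbb P_{\hat J_0})\le\tfrac12\sum_{t<T_0}\E|(J_0-\hat J_0)x^0(t)|^2=o_\alpha(1)N .
\]
To see the last step, start the chain at $0$ one step earlier and smooth it. The smoothed chain is centred and has covariance of norm $O_\delta(1)$, so it contributes $O_\delta(N/\alpha)$. The remainder is controlled by \eqref{eq:couple}, since $\|J_0-\hat J_0\|\le6k$ outside an exponentially rare event.

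Fix a small $\mu>0$, and reveal the trajectories of the labels above $n_0$ in an independent random order, as in the pinning argument of \cite{Mont}. By the chain rule, there is $j<\mu N$ such that, after $j$ labels, the conditional laws of the next one under $J_0$ and $\hat J_0$ have expected relative entropy $o_\alpha(1)/\mu$. Predict each spin by the sign of its conditional mean under $\hat J_0$, given the first $n_0$ spins and these $j$ labels. By Pinsker's inequality, and because extra observations cannot increase a Bayes error, the expected error is at most $\varepsilon_N(\lambda_0)+o_\alpha(1)$.

The learner does not see the revealed trajectories, but can try every $j$ and all their possible values. This gives a list of at most $2^{\mu N(T_0+1)+1}$ predictions, which is independent of $V$.

\emph{Selection from the list.} By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ every member of the list has error rates on $V$ and on its complement within $O(\sqrt\mu)$ of its overall error rate. It thus suffices to select the member with the smallest error on $V$, and to express it in the labels of $\hat J$. Both steps require the matrix $\Pi_0\Pi^\top$.

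Let $G\in\cG_{n_0}$ minimise $\|\hat J_0-G\hat JG^\top\|_F$, and put $Q=\Pi_0^\top G\Pi$. The error bounds for $\hat J$ and $\hat J_0$ give $\E\|QJQ^\top-J\|_F^2=O(N/\alpha)$. On the first $n_0$ rows, $Q$ only permutes the columns of $J$ and changes their signs. By Lemma \ref{lem:typ}(c), with probability $1-o(1)$ these truncated columns are almost orthogonal and have squared norm $\lambda_0k^2+o(1)$. Hence $G$ and $\Pi_0\Pi^\top$ differ in $O(N/\alpha)$ columns in expectation. Using $G$ changes all error rates by a common bound of mean $O(1/\alpha)$. Finally, let $\mu\to0$ slowly as $\alpha\to\infty$.
\end{proof}

\section{Outlook}
In the random asymmetric model, any fixed fraction of the spins carries enough information to reconstruct the whole network, with the same dependence on $N$ and on the accuracy as under full observation. The failures of learning reported for large hidden populations \cite{DR} therefore do not reflect a lack of identifiability in large networks, although they may reflect the size of the constant. Our constant $C(k,\lambda)$ comes from a compactness argument and is not explicit. The second lower bound in Theorem \ref{thm:main} shows that it is at least $k^2/(4\lambda)$. Its true order for small $\lambda$, and the exact learning curve, remain open.

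We have not addressed computation. For independent component analysis there is evidence that efficient algorithms need a sample size quadratic in the dimension \cite{AY}. It would be interesting to know whether a similar gap occurs here, and whether mean field EM algorithms attain the rate $1/\alpha$ when started near the true network. Symmetric couplings would need a different analysis, since Lemma \ref{lem:typ}(b) uses the independence of $J_{ij}$ and $J_{ji}$.

\appendix

\section{Typical couplings}\label{app:rm}
We prove Lemma \ref{lem:typ}. We use the standard bounds on Gaussian matrices \cite{DS}: except with exponentially small probability, $\|J\|\le3k$, and the nonzero singular values of a Gaussian block with sides proportional to $N$ and limiting aspect ratio different from $1$ are bounded below. On the convex set $\|J\|\le3k$, a word is $O(1)$-Lipschitz in $J$ for the Frobenius norm. By Lipschitz extension and Gaussian concentration, the probability that $J$ lies in this set and that a given Lipschitz function of a word exceeds its median by $y$ is at most $Ce^{-cNy^2}$.

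\emph{Parts (b) and (c).} First fix the diagonals, with norms at most $1$. Conjugating $J$ by a diagonal sign matrix preserves its law and conjugates $W$, so $\E W$ is diagonal. By \eqref{eq:P4}, $\E|W_{ij}-\E W_{ij}|^4=O(N^{-2})$. Gaussian integration by parts gives
\[
\E(JV)_{ii}=\frac{k^2}N\sum_{V=V_1J^\top V_2}\E[\tr V_1\,(V_2)_{ii}]+\frac{k^2}N\sum_{V=V_1JV_2}\E(V_1^\top V_2)_{ii},
\]
and similarly with $J$ and $J^\top$ exchanged. The last sum is $O(1/N)$ with its prefactor. By induction, $\E W_{ii}=\overline W_{ii}+O(N^{-1/2})$.

Concentration and a union bound over the entries give (c). We also have $\E\|W-\overline W\|_4^4=O(1)$. So the event that $\|J\|\le3k$ and $\|W-\overline W\|_4>N^{1/8}$ has probability at most $C\exp(-cN^{5/4})$. A grid of mesh $1/N$ for the diagonals has $\exp(O(N\log N))$ points, and rounding to it changes $W-\overline W$ by $O(N^{-1/2})$ in Frobenius norm. This proves (b) for each length, and scaling covers any bound on the diagonals. We define $\cJ$ by imposing these estimates up to a length which grows slowly with $N$, together with (a) and (d).

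\emph{Part (a).} Bai and Yin \cite{BY} proved that $\limsup_N\|J^\ell\|\le(\ell+1)k^\ell$ almost surely, for each $\ell$. Choose $\ell$ with $(\ell+1)r^\ell\le1/8$. By concentration, $\|A^\ell\|\le1/7$ except with exponentially small probability.

Let $W=Q_\ell A\cdots Q_1A$, where the $Q_l$ are fixed coordinate projections. All terms in Wick's formula are nonnegative, so
\[
\E\|W\|^{2q}\le\E\tr(WW^\top)^q\le\E\tr\big(A^\ell(A^\ell)^\top\big)^q\le N\,\E\|A^\ell\|^{2q}.
\]
With $q=\lceil\log^2N\rceil$, this shows that the median of $\|W\|$ is at most $1/6$ for large $N$. Hence $\|W\|\le1/4$ except with probability $Ce^{-cN}$. For small $\kappa$, a union bound covers all projections of corank at most $\kappa N$. Each $D_l$ in (a) is within operator distance $\kappa$ of $\rho$ times a convex combination of such projections. Convexity of the norm, and a further decrease of $\kappa$, give (a).

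\emph{Part (d).} Choose an integer $m\ge1/\lambda$, and put $n'=\lfloor N/(m+\frac12)\rfloor\le n$. Let $V_1$ be spanned by the first $n'$ coordinates. Given orthogonal subspaces $V_1,\dots,V_j$, let $Q_j$ project on $V_j$ and let $Q_{\le j}$ project on their sum. Let $V_{j+1}$ be the row space of $X_j=Q_jJ(I-Q_{\le j})$.

The subspaces $V_1,\dots,V_j$ are determined by $Q_{\le j-1}J$. Conditionally on this matrix, $X_j$ is an $n'\times(N-jn')$ Gaussian block. For $j\le m$ its aspect ratio tends to $m+\frac12-j\ne1$. So its nonzero singular values are bounded below, and $Q_{\le m+1}=I$. From $Q_jJv=Q_jJQ_{\le j}v+X_jQ_{j+1}v$ we obtain
\[
|Q_{\le j+1}v|\le C\big(|Q_{\le j}Jv|+|Q_{\le j}v|\big)\qquad\text{for all }v .
\]
Iteration gives $|v|\le C\sum_{j=0}^m|PJ^jv|$, which is (d) with $L=m+1$. \qed

\section{Stability of the paramagnetic state}\label{app:para}
We prove Lemma \ref{lem:para}. Let $F_q(h)=\E\tanh(h+k\sqrt{1-q}\,z)$, with $z$ standard Gaussian. Apply Lemma \ref{lem:field}, and let $\delta\to0$ after $N\to\infty$ using \eqref{eq:couple}. For the Ising chain and each fixed $t\ge1$ we obtain
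\[
|m(t+1)-F_{q_t}(Jm(t))|=o(\sqrt N),
\]
where $F_q$ acts coordinatewise. This is the mean field equation of \cite{MS}, here uniformly in the initial state.

Write $F_q(Jm)=DJm$, where $D$ has entries $F_q(h_i)/h_i$ and $h=Jm$. The function $F_q'$ is a convolution of symmetric unimodal functions, so these entries lie in $[0,F_q'(0)]$. They tend to $\rho$ as $q,h_i\to0$. Also $|h|^2\le9k^2qN$, so $D$ meets the conditions of Lemma \ref{lem:typ}(a) when $q$ is small. One step multiplies $|m|$ by at most $3k$, up to $o(\sqrt N)$. Hence there is $q_*>0$ such that $q_t\le q_*$ implies $\sqrt{q_{t+\ell}}\le\frac12\sqrt{q_t}+o(1)$.

Let $\nu=\E\tanh^2(kz)<1$. Choose $B_0\ge1$ with $\nu^{B_0}\le q_*/8$, and put
\[
\cP=\{x\in[-1,1]^N:\ q_{B_0}(x)\le q_*\}.
\]
The first assertion of the lemma follows.

Now start from $x\in\cP$ two copies which share the noise up to time $t_1$ and are independent afterwards. Their overlap $Q_t=\E\langle x(t),x'(t)\rangle/N$ satisfies $Q_t\ge q_t$ and $Q_{t_1+B_0}=\E_x\,q_{B_0}(x(t_1))$. By Lemma \ref{lem:field} and the same limit in $\delta$, for $t\ge t_1$,
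\[
Q_{t+1}=\frac1N\sum_i\E\tanh(h_i+\zeta)\tanh(h_i+\zeta')+o(1).
\]
Here $h=Jm(t)$, and $\zeta,\zeta'$ are centred Gaussians with variance $k^2(1-q_t)$ and covariance $k^2(Q_t-q_t)$. Their correlation lies in $[0,Q_t]$. The Hermite expansion of the odd function $\tanh$ gives $\E\tanh\zeta\tanh\zeta'\le\nu Q_t$. Therefore
\[
Q_{t+1}\le\nu Q_t+6k\sqrt{q_t}+o(1).
\]
So there is $B_1$ such that $\E_x\,q_{B_0}(x(t_1))\le q_*/4$ for $B_1\le t_1\le2B_1$ and large $N$.

By \eqref{eq:couple}, the function $\sqrt{q_{B_0}}$ is uniformly as close as we wish to its smoothed version, which is $O(N^{-1/2})$-Lipschitz. Next approximate $x(t_1)$ by a chain with a much smaller smoothing parameter. Outside an exponentially rare event, $\sqrt{q_{B_0}(x(t_1))}$ is then within $\sqrt{q_*}/10$ of an $O(N^{-1/2})$-Lipschitz function of $\omega$. Gaussian concentration gives $\mathbb P_x(x(t_1)\notin\cP)\le e^{-cN}$ for large $N$.

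Finally, $0\in\cP$ by symmetry, and the uniform state is reached from $0$ in one step. Every integer at least $B_1$ is a sum of integers in $[B_1,2B_1]$. The Markov property and a union bound complete the proof. \qed

\section{Rigidity of the zero curve}\label{app:curve}
We prove Lemma \ref{lem:curve}. Let $\phi$ be the density of $\mathcal N(0,k^2)$. In $\int\tanh(g)e^{\ii yg}\phi(g)\,dg$, move the contour to $\mathrm{Im}\,g=\pi$. The pole at $\ii\pi/2$ gives, as $y\to+\infty$,
\[
\E[\tanh g\,\sin(yg)]=2\pi\,\phi(\ii\pi/2)\,e^{-\pi y/2}+O(e^{-\pi y}),\qquad\phi(\ii\pi/2)>0 .
\]
The same argument applies to the derivative in $y$. So the odd function $\tau$ grows faster than exponentially, and $\tau'/\tau\sim k^2y$. It follows that $\varphi$ is real analytic, $\varphi(+\infty)=0$ and $\varphi(-\infty)=\pi$. Also $\varphi'(y)<0$ for large $|y|$, and $y\varphi'(y)\to0$ as $y\to\pm\infty$.

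(a) By analyticity, $\Theta$ maps the whole curve into the zero set, and by connectedness into a single translate of the curve. The first coordinate $\Theta_{11}\varphi(y)+\Theta_{12}y$ thus stays in one interval $(j\pi,(j+1)\pi)$. This forces $\Theta_{12}=0$, and letting $y\to+\infty$ shows that $j\in\{0,-1\}$. Since $Z$ is even, we may change the sign of $\Theta$ and assume $j=0$. Then
\[
\varphi\big(\Theta_{21}\varphi(y)+\Theta_{22}y\big)=\Theta_{11}\varphi(y)\qquad\text{for all }y .
\]
Letting $y\to+\infty$ gives $\Theta_{22}>0$, and then $y\to-\infty$ gives $\Theta_{11}=1$. As $\varphi$ is injective near $+\infty$, we have $\Theta_{21}\varphi(y)+\Theta_{22}y=y$ for large $y$. Hence $\Theta_{22}=1$ and $\Theta_{21}=0$.

(b) The map $(\Theta,e)\mapsto Z(\Theta\xi(\cdot)+e)$ from $\R^6$ to the continuous functions on $\mathcal I$ is smooth and vanishes at $(I,0)$. It suffices to show that its derivative there is injective. On the curve, $\partial_aZ=-1/\sin a\ne0$. So an element of the kernel is an affine vector field tangent to the curve:
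\[
a_0+a_1\varphi(y)+a_2y=\varphi'(y)\big(b_0+b_1\varphi(y)+b_2y\big).
\]
This identity extends from $\mathcal I$ to $\R$ by analyticity. The right side tends to zero at $\pm\infty$, which gives $a_2=a_0=a_1=0$. Then $b_0+b_1\varphi+b_2y$ vanishes identically, and the same limits give $b_2=b_0=b_1=0$. \qed

\begin{thebibliography}{99}
\bibitem{MS} M\'ezard, M. and Sakellariou, J.: Exact mean-field inference in asymmetric kinetic Ising systems. \emph{J Stat Mech} L07001 (2011)
\bibitem{RH} Roudi, Y. and Hertz, J.: Mean field theory for nonequilibrium network reconstruction. \emph{Phys Rev Lett} 106, 048702 (2011)
\bibitem{BO15} Bachschmid-Romano, L. and Opper, M.: Learning of couplings for random asymmetric kinetic Ising models revisited: random correlation matrices and learning curves. arXiv:1508.05865 (2015)
\bibitem{BO14} Bachschmid-Romano, L. and Opper, M.: Inferring hidden states in a random kinetic Ising model: replica analysis. \emph{J Stat Mech} P06013 (2014)
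\bibitem{DR} Dunn, B. and Roudi, Y.: Learning and inference in a nonequilibrium Ising model with hidden nodes. \emph{Phys Rev E} 87, 022127 (2013)
\bibitem{TH} Tyrcha, J. and Hertz, J.: Network inference with hidden units. \emph{Math Biosci Eng} 11, 149 (2014)
\bibitem{BHTR} Battistin, C., Hertz, J., Tyrcha, J. and Roudi, Y.: Belief-propagation and replicas for inference and learning in a kinetic Ising model with hidden spins. arXiv:1412.1727 (2014)
\bibitem{GS} Ghio, D. and Saad, D.: Latent kinetic Ising models of neural spike trains. arXiv:2609.17213 (2026)
\bibitem{Clark} Clark, D.~G.: Linear equivalence of nonlinear recurrent neural networks. arXiv:2604.23489 (2026)
\bibitem{KLR} Kagan, A.~M., Linnik, Yu.~V. and Rao, C.~R.: \emph{Characterization Problems in Mathematical Statistics}. Wiley (1973)
\bibitem{EK} Eriksson, J. and Koivunen, V.: Characteristic-function-based independent component analysis. \emph{Signal Processing} 83, 2195--2208 (2003)
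\bibitem{Geiger} Geiger, P., Zhang, K., Gong, M., Janzing, D. and Sch\"olkopf, B.: Causal inference by identification of vector autoregressive processes with hidden components. arXiv:1411.3972 (2014)
\bibitem{AY} Auddy, A. and Yuan, M.: Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156 (2023)
\bibitem{Chat} Chatterjee, S.: Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab Theory Relat Fields} 143, 1--40 (2009)
\bibitem{CG} Catoni, O. and Giulini, I.: Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747 (2017)
\bibitem{CT} Cover, T.~M. and Thomas, J.~A.: \emph{Elements of Information Theory}, 2nd edn. Wiley (2006)
\bibitem{Mont} Montanari, A.: Estimating random variables from random sparse observations. \emph{Eur Trans Telecommun} 19, 385--403 (2008)
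\bibitem{DS} Davidson, K.~R. and Szarek, S.~J.: Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1. North-Holland (2001)
\bibitem{BY} Bai, Z.~D. and Yin, Y.~Q.: Limiting behavior of the norm of products of random matrices and two problems of Geman--Hwang. \emph{Probab Theory Relat Fields} 73, 555--569 (1986)
\end{thebibliography}

\end{document}
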